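# What a Geometric Information Flow Certificate Certifies: A Sharp Exponential Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Information Flow (GIF) scores the dependence of a language model's output on an input span by $\frac12\log\det(I+\tau M)$, where $M$ is the Fisher pullback. The score is known to bound the true mutual information to first order as the perturbation scale $\tau$ tends to zero. We ask what it guarantees at a fixed scale when it is at most $b$ at *every* point of embedding space.

The largest flow compatible with this certificate is $(\frac14+o(1))e^{2b}$ nats as $b\to\infty$. A certificate of 5 bits, for example, permits more than 368 bits of flow. The lower bound comes from smooth models whose pullback has rank at most one everywhere. The upper bound halves the constant given by the logarithmic Sobolev inequality. Its proof evaluates the Gaussian change-of-variables formula along a random vector field at imaginary time.

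We also determine the worst-case flow, up to universal constants, for every embedding dimension and vocabulary size. No monotone spectral score can improve on the trace bound by more than a factor of two. When the logits are affine, the same certificate limits the flow to $4b$.

## 1. Introduction

A quantitative information-flow policy permits an action when a computed score is below a budget. The policy is useful to the extent that a small score forces a small leak. Štorek, Holzer, Zhang and Jana [1] propose such a score for language models. They add Gaussian noise $U$ of variance $\tau$ to a span's embedding and define the flow as the mutual information $I(U;Y)$ with the sampled token. Their score is the capacity of a linear Gaussian surrogate,

$$\mathrm{GIF}(\tau;x)=\tfrac12\log\det\bigl(I_d+\tau M(x)\bigr).$$

They prove that $I(U;Y)\le \mathrm{GIF}(\tau;x)+o(\tau)$ for a fixed model as $\tau\to0$.

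In that limit the score tends to zero, whereas the scores reported in [1] run to tens of bits. At such scales, an evaluation at one prompt can miss a sensitive region nearby. We remove this obstacle by granting an ideal audit, which checks the score everywhere. *If every input has score at most $b$, how much information can flow?*

**Limitations of existing bounds.** Efroimovich's inequality [2, 3] bounds the flow by $\frac12\log\det(I_d+\tau\,\mathbb E M)$. In dimension one, the flow is therefore at most $b$. In higher dimensions, the average of matrices with small scores can have a large score. The dimension-free consequence is only $I(U;Y)\le\frac12(e^{2b}-1)$. This leaves open whether the truth is linear or exponential in $b$.

**Our approach.** For the lower bound, we build models that either name the cell containing the input or abstain. They react to one direction at a time, but that direction changes from cell to cell. For the upper bound, we use the fact that the certificate controls all minors of the pullback. The logarithmic Sobolev argument uses only the trace. An exact Gaussian identity lets us use the higher minors too.

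Our contributions are as follows.

- **A sharp law.** The worst-case flow is $\frac14e^{2b}+O(e^{3b/2})$ (Theorem 3.2).
- **Every model size.** With dimension $d$ and vocabulary size $V$, it has order $\min\{\log V,\ d\log(1+(e^{2b}-1)/d)\}$ (Theorem 4.1).
- **Near-optimality of the trace.** Every globally sound monotone spectral score is at least half the trace proxy of [1], which is itself globally sound (Corollary 4.3).
- **Soundness for nearly affine logits.** If the logit Hessians have norm at most $\kappa$, the flow is at most $4b+8\tau\kappa(b+d)$ (Theorem 4.4).

## 2. A Motivating Example

Consider a screening agent that holds confidential ratings $u_1,\dots,u_N$ of $N$ applicants, modelled as independent standard Gaussians. It either names the leading applicant or declines to recommend anyone. The probability of naming the leader rises from zero at a tie to one when the lead reaches order $1/L$.

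Near any input, the output distribution depends only on the gap between the top two ratings. The pullback thus has rank at most one and size $O(L^2)$. The score is at most $\log L+O(1)$ everywhere.

The typical lead has order $1/\sqrt{\log N}$. So $L\asymp\sqrt{\log N}$ suffices for the agent to answer a constant fraction of the time, and each answer reveals $\log N$ nats. The flow has order $\log N$, while the score is at most $\frac12\log\log N+O(1)$.

The score measures the decision *whether* to answer. It misses the choice of *which* name to give, because that choice changes only where the agent abstains. Section 3.3 makes this informal example rigorous and optimizes it.

## 3. Theory

We fix notation (§3.1), state the problem and the main theorem (§3.2), and prove its lower bound (§3.3) and upper bound (§3.4).

### 3.1. Notation and Preliminaries

**Models.** A *model* is a $C^1$ map $p$ from $\mathbb R^d$ to strictly positive probability vectors on $V\ge2$ tokens. Its Fisher pullback is

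$$M(x)=\sum_y\frac{\nabla p_y(x)\nabla p_y(x)^\top}{p_y(x)}.$$

For $p=\operatorname{softmax}(Wh+c)$, this is the matrix $J^\top W^\top(\operatorname{diag}p-pp^\top)WJ$ of [1], where $J$ is the Jacobian of $h$. Every model has this form, with $h=\log p$ and $W=I_V$.

The *flow* at a base point $x_0$ is $I(U;Y)$, where $U\sim\mathcal N(0,\tau I_d)$ and $Y\sim p(x_0+U)$. Replacing $p$ by $u\mapsto p(x_0+\sqrt\tau u)$, we assume $x_0=0$ and $\tau=1$ in all proofs.

**Entropy.** Logarithms are natural, $\gamma$ is the standard Gaussian measure, and $\bar\Phi$ is the standard normal tail function. We have

$$I(U;Y)=\sum_y\operatorname{Ent}(p_y),\qquad \operatorname{Ent}(g):=\mathbb E[g\log g]-\mathbb Eg\,\log\mathbb Eg\ge0 .$$

For fixed $V$, the flow is therefore continuous under uniform convergence of $p$. If $g\ge0$ vanishes outside a set $C$, Jensen's inequality on $C$ gives

$$\operatorname{Ent}(g)\ge \mathbb Eg\cdot\log\frac1{\gamma(C)}. \tag{1}$$

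**The classical bound.** For a Gaussian prior, the trace form of Efroimovich's inequality [2; 3, §2.2] reads

$$I(U;Y)\le\frac d2\log\Bigl(1+\frac{\mathbb E\operatorname{tr}M(U)}d\Bigr)\le\frac12\,\mathbb E\operatorname{tr}M(U). \tag{2}$$

### 3.2. Problem Formulation

**Definition 3.1 (Uniform certificate).** For $b>0$, a model is *$b$-certified* if $\mathrm{GIF}(\tau;x)\le b$ for all $x\in\mathbb R^d$. Let $\mathcal F(b;d,V)$ be the supremum of the flow over $b$-certified models, and let $\mathcal F(b)=\sup_{d,V}\mathcal F(b;d,V)$.

Throughout, put

$$L^2:=e^{2b}-1 .$$

Let $\sigma_k(M)$ be the $k$-th elementary symmetric polynomial of the eigenvalues of $M$. The certificate says exactly that, at every point,

$$\sum_{k\ge1}\sigma_k(M)\le L^2. \tag{3}$$

In particular $\operatorname{tr}M\le L^2$, so (2) gives $\mathcal F(b)\le L^2/2$.

> **Theorem 3.2 (Worst-case flow).** For every $b>0$,
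> $$\frac{L^2}4\ \le\ \mathcal F(b)\ \le\ \frac{L^2}4+\frac43L^{3/2}.$$
> The lower bound holds already for smooth models with bounded logit Hessians and $\operatorname{rank}M\le1$ everywhere.

*Remark.* These models satisfy the regularity assumption of [1] at every point. The local soundness theorem of [1] remains valid for them, since it fixes the model and lets $\tau\to0$.

*Remark.* The upper bound cannot follow from $\operatorname{tr}M\le L^2$ alone. Output $d$ conditionally independent bits with log-odds $2Lu_i/\sqrt d$. Then $\operatorname{tr}M\le L^2$, and the flow tends to $L^2/2$ as $d\to\infty$.

### 3.3. Certified Models That Leak

We first turn any family of disjoint cells into a certified model.

**Lemma 3.3 (Answer or abstain).** Let $C_1,\dots,C_N\subsetneq\mathbb R^d$ be disjoint nonempty open sets, with $N<V$. Put

$$\rho_y(u)=\operatorname{dist}(u,\mathbb R^d\setminus C_y),\qquad \varphi_y=\tfrac12\min\{L\rho_y,\pi\}.$$

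Then

$$\mathcal F(b;d,V)\ \ge\ \sum_{y=1}^N\mathbb E[\sin^2\varphi_y(U)]\,\log\frac1{\gamma(C_y)}. \tag{4}$$

This remains true when the supremum is restricted to smooth models with bounded logit Hessians and $\operatorname{rank}M\le1$.

*Proof.* Consider the channel with $q_y=\sin^2\varphi_y$ for $1\le y\le N$ and an abstention token of probability $q_0=1-\sum_{y\ge1}q_y$. Any remaining tokens have probability zero. By (1), its flow is at least the right side of (4). It suffices to approximate $q$ uniformly by certified models of the stated kind.

Let $\tilde\varphi_y$ be the convolution of $(\varphi_y-L\varepsilon)_+$ with a smooth probability density supported in the ball of radius $\varepsilon$. It takes values in $[0,\pi/2]$, is $L/2$-Lipschitz, and has bounded derivatives of all orders. Its support lies in $\{\rho_y\ge\varepsilon\}$, so different supports are a positive distance apart.

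Define $\tilde q$ from $\tilde\varphi$ as above, and set $p=(1-\varepsilon)\tilde q+\varepsilon/V$. The logits $\log p_y$ have bounded Hessians, and $p\to q$ uniformly as $\varepsilon\to0$.

Near any point, at most one $\tilde\varphi_y$ is nonzero. Only $p_y$ and $p_0$ vary there, and

$$M=(1-\varepsilon)^2\sin^2(2\tilde\varphi_y)\Bigl(\frac1{p_y}+\frac1{p_0}\Bigr)\nabla\tilde\varphi_y\nabla\tilde\varphi_y^\top\ \preceq\ 4\,\nabla\tilde\varphi_y\nabla\tilde\varphi_y^\top .$$

The inequality uses $p_y\ge(1-\varepsilon)\sin^2\tilde\varphi_y$ and $p_0\ge(1-\varepsilon)\cos^2\tilde\varphi_y$. Hence $\operatorname{rank}M\le1$ and $\operatorname{tr}M\le L^2$, which gives (3). ∎

To make (4) large, we want cells of small measure whose points lie deep inside them. Far half-spaces are good candidates, but they overlap substantially once they cover much of the space. We therefore cover a small fraction at a time, using a much finer scale in each round.

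**Proposition 3.4 (Lower bound).** $\mathcal F(b)\ge L^2/4$.

*Proof.* *Step 1 (the cells).* Fix $\delta\in(0,\frac12)$ and an integer $k$. Split the coordinates into $k$ blocks of sizes $N_1,\dots,N_k$. Give each coordinate of block $j$ the threshold $a_j>0$ defined by $N_j\bar\Phi(a_j)=\delta$.

Let $C_{j,i}$ be the set where coordinate $i$ of block $j$ is strictly above its threshold and all other coordinates of blocks $1,\dots,j$ are strictly below theirs. These sets are open and disjoint, and $\gamma(C_{j,i})\le\bar\Phi(a_j)\le e^{-a_j^2/2}$.

*Step 2 (their depth).* On $C_{j,i}$, the function $\rho_{j,i}$ is the smallest slack in the defining inequalities. By independence, $\mu_j(r):=\sum_i\Pr(\rho_{j,i}(U)>r)$ equals

$$N_j\bar\Phi(a_j+r)\,\bigl(1-\bar\Phi(a_j-r)\bigr)^{N_j-1}\prod_{l<j}\bigl(1-\bar\Phi(a_l-r)\bigr)^{N_l}.$$

Hold the earlier blocks fixed and let $N_j\to\infty$, so that $a_j\to\infty$. For every real $t$ we have $\bar\Phi(a+t/a)/\bar\Phi(a)\to e^{-t}$. Also $(1-\delta/N_l)^{N_l}\ge1-\delta$. Therefore, for $t>0$,

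$$\lim_{N_j\to\infty}\mu_j(t/a_j)\ \ge\ \delta(1-\delta)^{j-1}e^{-t-\delta e^t}.$$

*Step 3 (their contribution).* Block $j$ contributes to (4) at least

$$\frac{a_j^2}2\int_0^{\pi/L}\frac L2\sin(Lr)\,\mu_j(r)\,dr=\int_0^{\pi a_j/L}\frac{a_jL}4\sin\Bigl(\frac{Lt}{a_j}\Bigr)\mu_j(t/a_j)\,dt .$$

By Fatou's lemma, the lower limit of this quantity is at least

$$\frac{L^2}4\,\delta(1-\delta)^{j-1}\int_0^\infty te^{-t-\delta e^t}\,dt .$$

The contribution of a block does not depend on later blocks. We may thus choose $N_1,N_2,\dots,N_k$ in turn, each as large as needed, to obtain

$$\mathcal F(b)\ge\frac{L^2}4\bigl(1-(1-\delta)^k\bigr)\int_0^\infty te^{-t-\delta e^t}\,dt .$$

Let $k\to\infty$ and then $\delta\to0$. ∎

### 3.4. The Matching Upper Bound

**Proof story.** The argument has three moves.

1. We express the flow through the posterior means of $U$ at all scales.
2. We bound the first moment of a function $H$ that measures the size of $U$ in a direction selected by the output. This is where the higher minors enter.
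3. Integration by parts converts that bound into a second-moment bound, which controls the posterior means.

For a model $p$, define

$$R(p):=\mathbb E\,\bigl|\mathbb E[U\mid Y]\bigr|^2 ,$$

and write $p^{x,s}(u):=p(x+\sqrt s\,u)$. The first move is the standard heat-flow representation of entropy.

**Lemma 3.5 (Reduction to posterior means).** For a certified model and $X_s\sim\mathcal N(0,(1-s)I_d)$,

$$I(U;Y)=\frac12\int_0^1\mathbb E\,R(p^{X_s,s})\,\frac{ds}s .$$

*Proof.* Let $q_y(x,s)=\mathbb E\,p_y(x+\sqrt sU)$ and $e(s)=\mathbb E\sum_y(q_y\log q_y)(X_s,s)$. Then $I(U;Y)=e(0)-e(1)$. Since $\partial_sq_y=\frac12\Delta q_y$,

$$e'(s)=\mathbb E\sum_y(\partial_s-\tfrac12\Delta)(q_y\log q_y)=-\frac12\,\mathbb E\sum_y\frac{|\nabla q_y|^2}{q_y}.$$

Finally, $\nabla q_y=s^{-1/2}\,\mathbb E[U\,p_y(x+\sqrt sU)]$. Hence $\sum_y|\nabla q_y|^2/q_y=R(p^{x,s})/s$. ∎

The second move starts from the Gaussian change-of-variables formula; see [9] for its general form.

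**Lemma 3.6 (Gaussian Jacobian identity).** Let $v:\mathbb R^d\to\mathbb R^d$ be bounded and $C^1$, with bounded Jacobian $\nabla v$. For every $t\in\mathbb C$,

$$\mathbb E\Bigl[\det\bigl(I_d-t\nabla v(U)\bigr)\exp\bigl(t\langle U,v(U)\rangle-\tfrac{t^2}2|v(U)|^2\bigr)\Bigr]=1 .$$

*Proof.* For small real $t$, the map $u\mapsto u-tv(u)$ is an orientation-preserving diffeomorphism. The identity is then a change of variables in $\int d\gamma=1$. The left side is an entire function of $t$, because $v$ and $\nabla v$ are bounded. ∎

Now fix a $b$-certified model and arbitrary unit vectors $n_y\in\mathbb R^d$, one per token. Put $f_y=\sqrt{p_y}$, so that $\sum_yf_y^2=1$ and $M=4\sum_y\nabla f_y\nabla f_y^\top$. Define $G(u),B(u)\in\mathbb R^V$ and $H(u)\ge0$ by

$$G_y=f_y\,\langle u,n_y\rangle,\qquad B_y=\langle\nabla f_y,n_y\rangle,\qquad H=|G| .$$

By (3), $|B|\le L/2$.

**Lemma 3.7 (First moment).** If $L\ge4$, then $\mathbb EH\le L/2+1.6\sqrt L$.

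*Proof.* Let $\xi\sim\mathcal N(0,I_V)$ be independent of $U$, and define the random vector field

$$v(u)=\sum_y\xi_yf_y(u)\,n_y .$$

Then $\langle u,v\rangle=\langle\xi,G\rangle$. Fix $0<\theta\le L^{-1/2}\le\frac12$ and put $\Xi=\det(I_d-i\theta\nabla v)$. For each fixed $\xi$, Lemma 3.6 at $t=i\theta$ gives

$$\mathbb E_U\bigl[\Xi\;e^{i\theta\langle\xi,G\rangle}\,e^{\theta^2|v|^2/2}\bigr]=1. \tag{5}$$

*Step 1 (expand the determinant).* Fix $u$. We have $\nabla v=\sum_y\xi_yn_y\nabla f_y^\top$. Sylvester's identity and the expansion in principal minors give

$$\Xi=\sum_{S}(-i\theta)^{|S|}\,\Delta_S\prod_{y\in S}\xi_y,\qquad \Delta_S:=\det\bigl(\langle\nabla f_y,n_z\rangle\bigr)_{y,z\in S},$$

where $S$ ranges over sets of tokens.

By Cauchy–Binet and Cauchy–Schwarz, $\Delta_S^2$ is at most the product of the Gram determinants of $(\nabla f_y)_{y\in S}$ and $(n_y)_{y\in S}$. The second factor is at most one by Hadamard's inequality. Hence

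$$\sum_{|S|=k}\Delta_S^2\le4^{-k}\sigma_k(M).$$

Write $\Xi=1-i\theta\langle\xi,B\rangle+\Xi_2$, where $\Xi_2$ collects the terms with $|S|\ge2$. The monomials $\prod_{y\in S}\xi_y$ are orthonormal, so (3) yields

$$\mathbb E_\xi|\Xi_2|^2\le\frac{\theta^4L^2}{16},\qquad \mathbb E_\xi|\Xi|^2\le1+\frac{\theta^2L^2}4\le1+\frac L4\le\frac{L^2}8. \tag{6}$$

*Step 2 (remove the quadratic factor).* For fixed $u$, the quantity $|v|^2$ is a positive semidefinite quadratic form in $\xi$ with trace $\sum_yf_y^2=1$. It is therefore a convex combination of squares of standard Gaussians. Let $g\sim\mathcal N(0,1)$. Jensen's inequality and $e^x-1\le xe^x$ give

$$\mathbb E_\xi\bigl(e^{\theta^2|v|^2/2}-1\bigr)^2\le\frac{\theta^4}4\,\mathbb E\bigl[g^4e^{\theta^2g^2}\bigr]=\frac{3\theta^4}{4(1-2\theta^2)^{5/2}}\le(2.1\,\theta^2)^2. \tag{7}$$

The bounds (6) and (7) are uniform in $u$, so we may average (5) over $\xi$ and apply Fubini's theorem. Replace $e^{\theta^2|v|^2/2}$ by $1$, and then drop $\Xi_2$. By Cauchy–Schwarz,

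$$\Bigl|\,1-\mathbb E\bigl[(1-i\theta\langle\xi,B\rangle)\,e^{i\theta\langle\xi,G\rangle}\bigr]\Bigr|\le\theta^2L\Bigl(\frac{2.1}{\sqrt8}+\frac14\Bigr)\le\theta^2L .$$

*Step 3 (integrate out $\xi$).* The Gaussian characteristic function gives

$$\mathbb E_\xi\bigl[(1-i\theta\langle\xi,B\rangle)e^{i\theta\langle\xi,G\rangle}\bigr]=\bigl(1+\theta^2\langle G,B\rangle\bigr)e^{-\theta^2H^2/2}.$$

Since $\langle G,B\rangle\le LH/2$, we conclude that

$$\mathbb E\,\frac{1-e^{-\theta^2H^2/2}}{\theta^2}\ \le\ \frac L2\,\mathbb E\bigl[He^{-\theta^2H^2/2}\bigr]+L. \tag{8}$$

*Step 4 (integrate over $\theta$).* For every number $H\ge0$,

$$\int_0^\infty\frac{1-e^{-\theta^2H^2/2}}{\theta^2}\,d\theta=\sqrt{\frac\pi2}\,H,\qquad \int_0^\infty He^{-\theta^2H^2/2}\,d\theta\le\sqrt{\frac\pi2}.$$

The range $\theta>L^{-1/2}$ contributes at most $\sqrt L$ to the first integral. Integrating (8) over $(0,L^{-1/2}]$ therefore gives

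$$\sqrt{\frac\pi2}\;\mathbb EH-\sqrt L\ \le\ \sqrt{\frac\pi2}\,\frac L2+\sqrt L .$$

The claim follows from $\sqrt{8/\pi}<1.6$. ∎

**Lemma 3.8 (Posterior means).** Every $b$-certified model satisfies $R(p)\le L^2/2+2L^{3/2}$.

*Proof.* Let $m_y=\mathbb E[U\mid Y=y]$. Gaussian integration by parts gives $m_y=\mathbb E[\nabla\log p_y(U)\mid Y=y]$. By Jensen's inequality, $R(p)\le\mathbb E\operatorname{tr}M\le L^2$. This proves the claim for $L\le4$.

For $L\ge4$, choose unit vectors with $m_y=|m_y|n_y$. Jensen's inequality gives $R(p)\le\mathbb E\langle U,n_Y\rangle^2=\mathbb EH^2$. Integration by parts in direction $n_y$ gives

$$\mathbb E\bigl[f_y^2\langle U,n_y\rangle^2\bigr]=\mathbb Ef_y^2+2\,\mathbb E[G_yB_y].$$

Sum over $y$ and apply Lemma 3.7:

$$\mathbb EH^2\le1+L\,\mathbb EH\le1+\frac{L^2}2+1.6L^{3/2}\le\frac{L^2}2+2L^{3/2}.\qquad∎$$

*Proof of Theorem 3.2.* The lower bound follows from Lemma 3.3 and Proposition 3.4. For the upper bound, let $0<s\le1$. The pullback of $p^{x,s}$ is $sM(x+\sqrt su)$, which satisfies (3) with $sL^2$ in place of $L^2$. Lemmas 3.5 and 3.8 give

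$$I(U;Y)\le\frac12\int_0^1\Bigl(\frac{sL^2}2+2s^{3/4}L^{3/2}\Bigr)\frac{ds}s=\frac{L^2}4+\frac43L^{3/2}.\qquad∎$$

## 4. Scope of the Law

The models of Proposition 3.4 have very large dimension and vocabulary, and their logits are strongly nonlinear. We now examine the roles of model size, the choice of score, and nonlinearity.

### 4.1. RQ1: What happens for a given dimension and vocabulary?

**Theorem 4.1 (All model sizes).** Let $\Theta=\min\{\log V,\ d\log(1+L^2/d)\}$. There is a universal constant $c>0$ such that, for all $b>0$, $d\ge1$ and $V\ge2$,

$$c\,\Theta\le\mathcal F(b;d,V)\le\Theta .$$

*Proof.* The upper bound follows from (2) and $I(U;Y)\le\log V$. For the lower bound, we apply Lemma 3.3 to cells obtained by the random ball carving of Charikar et al. [11].

*Step 1 (the cells).* Suppose integers $1\le m\le d$ and $n\ge3$ satisfy

$$N:=(4n)^m<V,\qquad 40\,n^2m\le L^2. \tag{9}$$

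Work in the first $m$ coordinates. Draw $N$ independent uniform centers in the ball of radius $4\sqrt m$ about the origin, and put $r=\sqrt m/n$. Let $C_y$ be the open $r$-ball about the $y$-th center, minus the closed $r$-balls about earlier centers. Discard empty cells. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so

$$\gamma(C_y)\le(e/n^2)^{m/2}\le n^{-m/2}.$$

*Step 2 (their depth).* Put $w=r/(2m)$ and fix $u$ with $|u|\le2\sqrt m$. With probability at least $1-1/e$, some center lies within $r+w$ of $u$. The first such center is uniform in that ball. It lies within $r-w$ of $u$ with probability $\bigl(\frac{2m-1}{2m+1}\bigr)^m\ge\frac13$, and in that case its cell has $\rho_y(u)\ge w$.

By Markov's inequality, $|U|\le2\sqrt m$ with probability at least $\frac34$. Hence some choice of centers satisfies

$$\Pr\bigl(\max_y\rho_y(U)\ge w\bigr)\ge\tfrac34\cdot\tfrac13\,(1-1/e)>\tfrac17 .$$

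Condition (9) gives $Lw>\pi$. By (4), $\mathcal F(b;d,V)\ge\frac1{14}m\log n$.

*Step 3 (the parameters).* Let $T=10^{-4}\Theta$, and suppose first that $T\ge1$. Take $m=\min\{d,\lfloor T\rfloor\}$ and $n=\lceil e^{T/m}\rceil$. Then $3\le n\le2e^{T/m}$ and $m\log n\ge T$. Moreover,

$$N\le8^me^T\le e^{4T}<V,\qquad 40n^2m\le160\,m\,e^{2T/m}.$$

If $m=\lfloor T\rfloor$, the last expression is at most $160e^4T\le\Theta\le L^2$. Otherwise $m=d\le T$, and it is at most $d(e^{10^4T/d}-1)\le L^2$. So (9) holds, and $\mathcal F(b;d,V)\ge T/14$.

If $T<1$, use the single cell $\{u_1>0\}$. Then (4) is at least $\bar\Phi(1)\min\{L^2/\pi^2,1\}\log2$. This is at least $c\,\Theta$, because $\Theta\le\min\{L^2,10^4\}$. ∎

Thus the exponential order of Theorem 3.2 appears as soon as $d$ and $\log V$ have order $e^{2b}$. A small vocabulary limits what one token can leak, but it does not protect a longer response.

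**Corollary 4.2 (Binary responses).** For all $b,\eta>0$, there is an autoregressive model with two tokens and a fixed response length such that:

- at every input, the expected sum of the per-token scores along the sampled response is at most $b+\eta$;
- the flow into the response is at least $L^2/4-\eta$.

*Proof.* Fix a smoothed channel $\tilde q$ from §3.3 with flow at least $L^2/4-\eta/2$. Identify its cells with distinct $k$-bit strings. The supports of the $\tilde\varphi_y$ are a positive distance apart. So we can choose a smooth distribution $\chi(u)$ on $\{0,1\}^k$, with bounded gradient and entries bounded away from zero, that equals $(1-\varepsilon)\delta_y+\varepsilon2^{-k}$ near the support of $\tilde\varphi_y$.

Let the first token be $1$ with probability $\varepsilon'+(1-2\varepsilon')(1-\tilde q_0)$. Its score is at most $b$, by the calculation in Lemma 3.3. After a $1$, emit a sample of $\chi(u)$ bit by bit. After a $0$, emit $k$ fair bits.

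The later scores are bounded independently of $u$ and $\varepsilon'$. They vanish unless $u$ lies outside all the supports and the first token is $1$. For such $u$, that token has probability $\varepsilon'$. The flow tends to that of $\tilde q$ as $\varepsilon,\varepsilon'\to0$. Choose $\varepsilon$ small, and then $\varepsilon'$ smaller. ∎

### 4.2. RQ2: Would another function of the spectrum do better?

A *monotone spectral score* $\Psi$ is a function of the nonzero eigenvalues of a positive semidefinite matrix that does not decrease when any eigenvalue increases. Call it *globally sound* if $I(U;Y)\le\sup_x\Psi(\tau M(x))$ for every model. By (2), $\Psi=\frac12\operatorname{tr}$ is globally sound.

**Corollary 4.3 (The trace is nearly optimal).** Every globally sound monotone spectral score satisfies $\Psi(A)\ge\frac14\operatorname{tr}A$ for all $A\succeq0$. The constant $\frac14$ cannot be increased.

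*Proof.* Let $\lambda_1,\dots,\lambda_r$ be the nonzero eigenvalues of $A$. For each $i$, take a rank-one model from Theorem 3.2 with $L^2=\lambda_i$. Run these models independently on disjoint coordinates and output the tuple of tokens.

The flows add. The pullback is block diagonal, and block $i$ has at most one nonzero eigenvalue, which is at most $\lambda_i$. Soundness and monotonicity give $\Psi(A)\ge\frac14\sum_i\lambda_i$.

For the last claim, put $\ell=\det(I+A)-1$. By Theorem 3.2, the score $\frac14\ell+\frac43\ell^{3/4}$ is globally sound. On large rank-one matrices it equals $(\frac14+o(1))\operatorname{tr}A$. ∎

> **RQ2 takeaway.** In [1], the trace is introduced as a cheap substitute for the log-determinant. As a uniform certificate, the trace is sound and within a factor two of optimal. The log-determinant can be exponentially too small.

### 4.3. RQ3: When is the score sound up to a constant?

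**Theorem 4.4 (Nearly affine logits).** Let $p=\operatorname{softmax}(z)$ be $b$-certified, where $z$ is $C^2$ and $\|\nabla^2z_y\|_{\mathrm{op}}\le\kappa$ everywhere for every $y$. Then

$$I(U;Y)\le4b+8\tau\kappa\,(b+d).$$

In particular, affine logits give $I(U;Y)\le4b$ for every dimension, vocabulary and scale.

*Proof.* Normalizing to $\tau=1$ replaces $\kappa$ by $\tau\kappa$. Put $t=1/(1+4\kappa)$ and

$$\hat p_y(x)=\sup_u\,p_y(u)\,e^{-|u-x|^2/(2t)}.$$

*Step 1 (bound the flow by $\hat p$).* The Prékopa–Leindler inequality says that if $F_0(\lambda u+(1-\lambda)w)\ge F_1(u)^\lambda F_2(w)^{1-\lambda}$ for all $u,w$, then $\int F_0\ge(\int F_1)^\lambda(\int F_2)^{1-\lambda}$.

Take $\lambda=1/(1+t)$ and write $\gamma$ also for the Gaussian density. With $x=\lambda u+(1-\lambda)w$,

$$\bigl(p_y(u)^{1+t}\gamma(u)\bigr)^\lambda\gamma(w)^{1-\lambda}=p_y(u)\,e^{-|u-x|^2/(2t)}\gamma(x)\le\hat p_y(x)\gamma(x).$$

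Hence $\mathbb E\hat p_y\ge(\mathbb Ep_y^{1+t})^{1/(1+t)}$, which is a case of the inequality of Bobkov, Gentil and Ledoux [12].

Let $P_y=\mathbb Ep_y$ and $D_y=\operatorname{Ent}(p_y)/P_y$. Jensen's inequality under the posterior law gives $\mathbb Ep_y^{1+t}\ge P_y^{1+t}e^{tD_y}$. A second application gives

$$\mathbb E\sum_y\hat p_y\ \ge\ \sum_yP_y\,e^{tD_y/(1+t)}\ \ge\ \exp\Bigl(\frac t{1+t}\,I(U;Y)\Bigr). \tag{10}$$

*Step 2 (bound $\hat p$ by the certificate).* Fix $x$, and let $A_y(u)=-\log p_y(u)+|u-x|^2/(2t)$. Then $\hat p_y(x)=e^{-\min A_y}$. Differentiating the softmax gives

$$-\nabla^2\log p_y=M+\sum_{y'}p_{y'}\nabla^2z_{y'}-\nabla^2z_y .$$

With $\varepsilon=2t\kappa<\frac12$, it follows that

$$(1-\varepsilon)I_d\ \preceq\ t\,\nabla^2A_y\ \preceq\ (1+\varepsilon)(I_d+M).$$

So $\nabla A_y$ is a diffeomorphism of $\mathbb R^d$ with Jacobian determinant at most $((1+\varepsilon)/t)^de^{2b}$. Strong convexity also gives $A_y-\min A_y\le t|\nabla A_y|^2/(2(1-\varepsilon))$. Changing variables to $\nabla A_y$, we obtain

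$$\int e^{-A_y}\,du\ \ge\ \hat p_y(x)\,(2\pi t)^{d/2}\,\frac{(1-\varepsilon)^{d/2}}{(1+\varepsilon)^d}\,e^{-2b}.$$

The left sides sum over $y$ to $(2\pi t)^{d/2}$. Since $-\log(1-\varepsilon)\le2\varepsilon$, this gives $\log\sum_y\hat p_y(x)\le2b+2\varepsilon d$. By (10),

$$I(U;Y)\le\frac{1+t}t\,(2b+4t\kappa d)\le4b+8\kappa b+8\kappa d.\qquad∎$$

*Remark.* Suppose the hidden-state map is $C^2$ and the regularity assumption of [1] holds everywhere with one constant $K$. Then one can take $\kappa=2K\max_y|W_y|$, where $W_y$ is row $y$ of the output head. By the affine case, the softmax alone cannot produce the exponential gap, however sharply it saturates.

## 5. Related Work

**Fisher information and mutual information.** The score, the flow and their local comparison are from [1]. Log-determinant approximations to mutual information appear in large-sample statistics and neural coding [4, 5]. The closest non-asymptotic bound is Efroimovich's [2], which Aras, Lee, Pananjady and Courtade [3] derive from the logarithmic Sobolev inequality and extend. Górecki et al. [6] give further bounds for a scalar parameter. Under a pointwise determinant constraint, Theorem 4.1 shows that Efroimovich's trace bound, capped at $\log V$, has the right order. Theorem 3.2 shows that its dimension-free constant is asymptotically too large by exactly a factor of two. We know of no earlier treatment of this extremal problem.

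**Rank-one maps.** Lipschitz maps with derivative of rank at most one factor through trees; see Wenger and Young [7] and Esmayli and Hajłasz [8]. The models of Lemma 3.3 factor through a star. Funano [13] studies concentration of measure for tree-valued maps. Our upper bound needs no factorization and allows pullbacks of full rank.

**Tools.** Lemma 3.6 is classical [9], as is the use of integral identities for minors in the calculus of variations [10]. Our contribution in §3.4 is the choice of a random field whose Jacobian determinant is controlled in mean square by the certificate. The sum $\sum_y\hat p_y$ is a penalized Shtarkov sum [14]. Mourtada [15] relates Shtarkov sums to intrinsic volumes for Gaussian location models.

## 6. Conclusion

A GIF score of at most $b$ at every input allows a flow of $(\frac14+o(1))e^{2b}$ nats, and no more. A guarantee linear in the budget is available by certifying the trace, or when the logits are close to affine.

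These are worst-case results over constructed models, and they do not show that trained language models approach the bound. We have not determined the second-order term in Theorem 3.2 or the best constant for affine logits. Nor do we know how far the dependence on $d$ in Theorem 4.4 can be reduced.

## References

[1] A. Štorek, N. Holzer, Z. Zhang, S. Jana. GIF: Locally sound geometric information flow control for LLMs. arXiv:2606.23277, 2026.

[2] S. Y. Efroimovich. Information contained in a sequence of observations. *Problems of Information Transmission* 15(3), 1979.

[3] E. Aras, K.-Y. Lee, A. Pananjady, T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. *ISIT*, 2019. arXiv:1902.08582.

[4] B. S. Clarke, A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* 41, 1994.

[5] N. Brunel, J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Computation* 10, 1998.

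[6] W. Górecki, X. Lu, C. Macchiavello, L. Maccone. Mutual information bounded by Fisher information. arXiv:2403.10248, 2024.

[7] S. Wenger, R. Young. Lipschitz homotopy groups of the Heisenberg groups. *Geom. Funct. Anal.* 24, 2014.

[8] B. Esmayli, P. Hajłasz. Lipschitz mappings, metric differentiability, and factorization through metric trees. arXiv:2106.15763, 2021.

[9] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[10] J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Rational Mech. Anal.* 63, 1977.

[11] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

[12] S. G. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80, 2001.

[13] K. Funano. Central and $L^p$-concentration of 1-Lipschitz maps into $\mathbb R$-trees. arXiv:0801.1371, 2008.

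[14] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23(3), 1987.

[15] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
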